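\documentclass[12pt,a4paper,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\wfr}{WFR}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\tv}{\mathrm{TV}}

\title{Stalling and Jumping: Lower Bounds for Sampling via the Wasserstein--Fisher--Rao JKO Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JKO scheme for the Kullback--Leibler divergence in the Wasserstein--Fisher--Rao (WFR) geometry converges to an unnormalized target at a geometric rate that does not depend on the target. For a fixed WFR parameter, we prove three limits on what this rate can deliver for sampling. First, fix the step size, a positive target density and an initial distribution of finite relative entropy, and add a constant $L\to\infty$ to the potential. The normalized iterates stay at the initial distribution for $(1-o(1))L/(2\log L)$ steps and reach the target after $(1+o(1))L/(2\log L)$ steps. Second, take a centered isotropic Gaussian target in $\R^d$ and a wider one as the start, with fixed variances. For all step sizes and all normalizations, the first $cd$ iterates give exponentially small probability to a shell separating the two typical sets. The order $d$ cannot be increased. Third, for the same Gaussians with a normalized target and a fixed step size, the exact scheme converges in one step as $d\to\infty$. Its particle version with exact transport and weights, resampling and random-walk Metropolis moves needs at least $cd/\log d$ steps, even with $e^{cd}$ particles and moves. The last two lower bounds come from a weighted $L^p$ estimate that holds for general targets.
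\end{abstract}

\noindent{\small\textbf{Keywords:} Wasserstein--Fisher--Rao distance, JKO scheme, sampling, lower bounds, cutoff, Davies--Gaffney estimate}

\section{Introduction}

Suppose that a probability distribution $\tpi$ on $\R^d$ is known through a positive integrable function $\pi=e^{-V}=Z\tpi$. The constant $Z$ is unknown. It is also arbitrary, since $V$ and $V+L$ describe the same sampling problem. Many samplers connect a simple distribution $\rho_0$ to $\tpi$ by a sequence of intermediate distributions and carry particles along this sequence. The sequence should be short, and the particles must be able to follow it.

Gradient flows of the Kullback--Leibler (KL) divergence are one source of such sequences. In the Wasserstein--Fisher--Rao (WFR) geometry \cite{LMS}, the flow both moves and reweights mass. Its convergence has been studied under conditions on the initial density ratio \cite{LSW}, under functional inequalities \cite{MZ}, and under log-concavity \cite{CP}. The flow has two properties that are useful for sampling. After normalization, it does not depend on $Z$ \cite[Sec.~5.3]{MZ}. Further, it connects two Gaussians through a curve of Gaussians \cite{LMTZ}.

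Duan, Hertrich and Steidl \cite{DHS} proposed to sample with the implicit discretization of this flow, the WFR version of the Jordan--Kinderlehrer--Otto (JKO) scheme \cite{JKO}. They proved that each exact step contracts $\kl(\cdot\|\pi)$ by a factor that depends only on the step size and the WFR parameter. They then realized the steps by reweighted normalizing flows, followed by resampling and Metropolis--Hastings (MH) moves. Their theorem concerns unnormalized measures. It is natural to ask whether a target-independent guarantee also holds for the normalized iterates and for the particles.

We show that it holds for neither, because the scheme loses both of the above properties of the flow. When $Z$ is small, the scheme \emph{stalls}: it spends many steps shedding mass without changing its shape. When $\rho_0$ is far from $\tpi$, it \emph{jumps}: it removes the mass at the start and creates a copy of the target, without visiting the region in between. A suitable normalization removes the stall. For Gaussians in dimension $d$, no normalization and no choice of step sizes removes the jump, unless the number of steps is of order $d$. Particles that move locally cannot follow the jump.

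We are not aware of earlier lower bounds on the number of steps of this scheme. Its limit for vanishing step size is treated in \cite{Fl,LM22}, and the structure of a single step in \cite{Seo}. Known obstructions for Wasserstein flows \cite{McB} and for transport along annealing paths \cite{MF,CL} come from well-separated modes of the target. The obstructions below are produced by the implicit discretization and already occur for Gaussians.

Our proofs build on several earlier ideas. We separate mass from shape with the scaling identity of Laschos and Mielke \cite{LM19}; the continuous-time counterpart is the decomposition of Mielke and Zhu \cite{MZ}. We also use that a step moves mass only towards smaller values of $\rho/\pi$. On compact domains this monotonicity was proved by Seo, Kim, Son and Hwang \cite[Thm.~2.6]{Seo}, following \cite[Sec.~4]{LM22}. We combine a quantitative form of it with the exponential weights that Gaffney \cite{Gaf} and Davies \cite{Dav} used for the heat equation. For $L^p$ estimates along the Wasserstein JKO scheme, see \cite{DS}. The new point is that, above a suitable level of the density ratio, a WFR step satisfies a weighted estimate that is \emph{uniform in the step size and in $Z$}.

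\subsection*{Contributions}
All results concern exact JKO steps with a fixed WFR parameter.
\begin{enumerate}
\item We locate the end of the stall. Fix any positive $\tpi$ and any probability measure $\rho_0$ with $\kl(\rho_0\|\tpi)<\infty$, and let $Z=e^{-L}\to0$. For a fixed step size, the normalized iterates switch from $\rho_0$ to $\tpi$ at step $(1+o(1))L/(2\log L)$. If the step sizes grow by a fixed factor $\tau>1$, as in the experiments of \cite{DHS}, they switch at step $(1+o(1))\sqrt{L/\log\tau}$ (Theorem~\ref{thm:cutoff}).
\item Suppose that a R\'enyi divergence of order $q>1$ of $\rho_0$ from $\tpi$ is at most $M$. Consider a set whose $\tpi$-measure is exponentially small in $M$, and whose neighborhood of radius of order $\sqrt M$ has exponentially small $\rho_0$-measure. We show that its probability stays exponentially small for $cM$ steps, for all step sizes and all $Z$ (Theorem~\ref{thm:gap}). The linear order in $M$ is optimal (Theorem~\ref{thm:gauss}).
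\item We derive a lower bound for the particle algorithm with local MH moves (Theorem~\ref{thm:particles}). For a normalized isotropic Gaussian target, a wider Gaussian start and a fixed step size, the exact scheme needs one step as $d\to\infty$, while $e^{cd}$ particles with random-walk proposals need at least $cd/\log d$ steps (Theorem~\ref{thm:gauss}).
\end{enumerate}

\subsection*{Outline of the paper}
Section~\ref{sec:prelim} states the facts that we use from the literature. Section~\ref{sec:stall} treats the stall and Section~\ref{sec:jump} the jump. Section~\ref{sec:particles} deals with particles. In Section~\ref{sec:gauss}, we specialize all results to Gaussians. The appendix contains the proof of the optimality conditions.

\section{Preliminaries}\label{sec:prelim}

All measures are finite and nonnegative, $|\mu|$ is the total mass of $\mu$, and absolutely continuous measures are identified with their densities. We write $t_+=\max\{t,0\}$ and $\|\mu-\nu\|_\tv=\sup_B|\mu(B)-\nu(B)|$.

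\subsection{Kullback--Leibler Divergence}
We set $\kl(\mu\|\nu)=\int\log\frac{\dd\mu}{\dd\nu}\dd\mu-|\mu|+|\nu|$ if $\mu\ll\nu$, and $+\infty$ otherwise. This functional is weakly lower semicontinuous. For a probability measure $\nu$, a number $m>0$ and a Borel set $B$, we have the standard relations
\begin{align}
&\kl(m\nu\|\pi)=m\kl(\nu\|\tpi)+m\log\frac mZ-m+Z\ \ge\ m\kl(\nu\|\tpi),\label{eq:split}\\
&\nu(B)\log\frac1{\tpi(B)}\le\kl(\nu\|\tpi)+\log2.\label{eq:entropy}
\end{align}

\subsection{Wasserstein--Fisher--Rao Metric}
Fix $\alpha>0$. Let $\ell(x,y)=-\log\cos^2(\sqrt\alpha|x-y|/2)$ if $\sqrt\alpha|x-y|/2<\arccos0$, and $\ell(x,y)=+\infty$ otherwise. Since $\tan t\ge t$ for $0\le t<\arccos 0$,
\begin{equation}\label{eq:cost}
e^{\ell(x,y)}-1\ge\frac\alpha4|x-y|^2,\qquad\text{and}\qquad \ell(x,y)=+\infty\ \text{ if }|x-y|\ge\frac4{\sqrt\alpha}.
\end{equation}
We use the static form of the WFR metric,
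\begin{equation}\label{eq:let}
D(\mu,\nu)\coloneqq\frac\alpha4\wfr_\alpha^2(\mu,\nu)=\min_\gamma\Big\{\kl(\gamma_1\|\mu)+\kl(\gamma_2\|\nu)+\int\ell\dd\gamma\Big\},
\end{equation}
where $\gamma$ is a measure on $\R^d\times\R^d$ with marginals $\gamma_1,\gamma_2$. By \cite[Sec.~7]{LMS}, $\sqrt D$ is a metric that metrizes weak convergence. Between probability measures, we have $D\le2$ and $D\le\frac\alpha4W_2^2$. For probability measures $\mu,\nu$ and $m,m'>0$, the scaling identity of \cite{LM19}, see also \cite[Prop.~3.9]{LM22}, reads
\begin{equation}\label{eq:cone}
D(m\mu,m'\nu)=\sqrt{mm'}\,D(\mu,\nu)+\big(\sqrt m-\sqrt{m'}\big)^2.
\end{equation}

\subsection{WFR JKO Scheme}
Throughout, $\pi=Z\tpi$ is strictly positive and integrable, and $\rho_0$ is a probability measure with $\kl(\rho_0\|\tpi)<\infty$. Given step sizes $h_1,h_2,\ldots>0$, the $k$-th step minimizes $\frac1{2h_k}\wfr_\alpha^2(\cdot,\rho_{k-1})+\kl(\cdot\|\pi)$, that is,
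\begin{equation}\label{eq:jko}
\rho_k\in\argmin_\rho\big\{\beta_kD(\rho,\rho_{k-1})+\kl(\rho\|\pi)\big\},\qquad\beta_k\coloneqq\frac2{\alpha h_k}.
\end{equation}

\begin{theorem}[{\cite[Lem.~3.1, Thm.~3.5]{DHS}}]\label{thm:dhs}
Minimizers in \eqref{eq:jko} exist and satisfy $\kl(\rho_k\|\pi)\le\vartheta(\beta_k)\kl(\rho_{k-1}\|\pi)$, where $\vartheta(\beta)=1-\beta/(e^\beta-1)$.
\end{theorem}

The factor $\vartheta(\beta)\in(0,1)$ increases with $\beta$. A sampler outputs the normalized iterate $\nu_k$, and we use the notation
\[
m_k=|\rho_k|,\qquad\nu_k=\frac{\rho_k}{m_k},\qquad H_k=\kl(\nu_k\|\tpi),\qquad L_k=\log\frac{m_k}Z,\qquad L=L_0=-\log Z.
\]
The density ratios are $u_k=\rho_k/\pi$ and $v_k=\nu_k/\tpi=e^{-L_k}u_k$.

\section{Dependence on the Normalizing Constant}\label{sec:stall}

We first describe a single step. Then we follow the total mass and show that the shape cannot change while the mass is too large.

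\subsection{Mass and Shape of a Step}
The next lemma combines the Euler--Lagrange equation of \eqref{eq:jko} with the optimality conditions for \eqref{eq:let}; compare \cite{LMS,Seo}. We need it on $\R^d$ without bounds on the densities, so we give a proof in Appendix~\ref{app}. In a pair $(x,y)$, the point $x$ is the new position and $y$ is the old one.

\begin{lemma}\label{lem:opt}
Let $\gamma$ be optimal for $D(\rho_k,\rho_{k-1})$, and put
\[
\sigma=1+\frac{\log u_k}{\beta_k},\qquad\sigma'=\frac{\dd\gamma_2}{\dd\rho_{k-1}}.
\]
Then $\sigma\ge0$ a.e., $\gamma_1=\sigma\rho_k$, and $\sigma'>0$ $\rho_{k-1}$-a.e. For $\gamma$-a.e.\ $(x,y)$,
\begin{equation}\label{eq:opt}
\sigma(x)\sigma'(y)=e^{-\ell(x,y)}>0,\qquad\sigma(y)\ge\frac1{\sigma'(y)}=e^{\ell(x,y)}\sigma(x).
\end{equation}
Moreover, $D(\rho_k,\rho_{k-1})=m_k+m_{k-1}-2|\gamma|$.
\end{lemma}

The inequality $\sigma\ge0$ is the bound $\rho_k\ge e^{-\beta_k}\pi$ of \cite[Lem.~3.4]{DHS}. We define
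\[
s_k\coloneqq\beta_k+L_k\ge0,\qquad b_k\coloneqq\beta_k\sqrt{\frac{m_{k-1}}{m_k}},\qquad S_k(t)\coloneqq2\sum_{j=1}^k\log\Big(1+\frac t{\beta_j}\Big).
\]
Thus $\nu_k\ge e^{-s_k}\tpi$. The next lemma shows that $b_k$ takes the role of $\beta_k$ for the normalized iterates. It is large whenever the mass is large, regardless of $h_k$.

\begin{lemma}\label{lem:shape}
For $k\ge1$, the measure $\nu_k$ minimizes $b_kD(\cdot,\nu_{k-1})+\kl(\cdot\|\tpi)$ among probability measures, and
\begin{equation}\label{eq:shape}
b_kD(\nu_k,\nu_{k-1})\le H_{k-1}-H_k,\qquad s_k+H_k\le b_k\le s_k+H_0.
\end{equation}
If $L\ge0$, then $-H_0\le L_k\le L$, and for every $t\ge0$,
\begin{equation}\label{eq:mass}
L-S_k(L+H_0)\le L_k\le\max\{t,\,L-S_k(t)\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:split} and \eqref{eq:cone}, the objective in \eqref{eq:jko} at $m_k\nu$ equals $m_k[b_kD(\nu,\nu_{k-1})+\kl(\nu\|\tpi)]$ plus a term that does not depend on the probability measure $\nu$. This gives the minimality of $\nu_k$. The competitor $\nu_{k-1}$ yields the first inequality in \eqref{eq:shape}, so $H_k$ is nonincreasing.

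We now compute $|\gamma|$ in two ways. By Lemma~\ref{lem:opt} and \eqref{eq:cone},
\[
|\gamma|=\int\sigma\dd\rho_k=\frac{m_k(s_k+H_k)}{\beta_k},\qquad|\gamma|=\sqrt{m_km_{k-1}}\Big(1-\frac12D(\nu_k,\nu_{k-1})\Big).
\]
Hence $b_k=s_k+H_k+\frac12b_kD(\nu_k,\nu_{k-1})$, which lies between $s_k+H_k$ and $s_k+H_{k-1}$. This proves \eqref{eq:shape}. In particular,
\begin{equation}\label{eq:massstep}
1+\frac{L_k}{\beta_k}\le\exp\Big(\frac{L_{k-1}-L_k}2\Big)\le1+\frac{L_k+H_0}{\beta_k}.
\end{equation}
So $L_k>0$ implies $L_k<L_{k-1}$, and $L_k<-H_0$ implies $L_k>L_{k-1}$. For $L\ge0$, induction gives $-H_0\le L_k\le L$. Summing the logarithm of the right inequality in \eqref{eq:massstep} gives the lower bound in \eqref{eq:mass}. If $L_k>t$, the left inequality gives $L_{k-1}\ge L_k+2\log(1+t/\beta_k)>t$. Repeating this down to index $0$ yields $L\ge L_k+S_k(t)$.
\end{proof}

\subsection{Cutoff for $Z\to0$}
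Consider step sizes $h_k=h\tau^{k-1}$ with fixed $h>0$ and $\tau\ge1$, and set
\[
K(L)\coloneqq\frac L{2\log L}\quad\text{if }\tau=1,\qquad\qquad K(L)\coloneqq\sqrt{\frac L{\log\tau}}\quad\text{if }\tau>1.
\]

\begin{lemma}\label{lem:time}
Fix $\alpha,h,\tau$ as above, $\delta\in(0,1)$ and $C>0$. The following holds as $L\to\infty$, uniformly over all $d$, $\tpi$ and $\rho_0$ with $H_0\le CL$.
\begin{enumerate}[label=(\roman*)]
\item Eventually $L_k\ge L-S_k(L+H_0)\ge\delta L/2$ for all $k\le(1-\delta)K(L)$.
\item We have $\sup\{H_k:k\ge(1+\delta)K(L)\}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $K=K(L)$ and let $K/\log L\le t\le(1+C)L$. If $\tau=1$, then $S_k(t)=(2+o(1))k\log L$. If $\tau>1$, then $S_k(t)=k^2\log\tau+O(k\log L)$. For fixed $a>0$, the ratio $S_{\lfloor aK\rfloor}(t)/L$ therefore tends to $a$ in the first case and to $a^2$ in the second. With $a=1-\delta$ and $t=L+H_0$, claim (i) follows from \eqref{eq:mass}.

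For (ii), take $t=K/\log L$ and $j=\lfloor(1+\delta/2)K\rfloor$. Eventually $S_j(t)\ge L$, so $L_j\le t$ by \eqref{eq:mass}. Then \eqref{eq:split} gives
\[
\kl(\rho_j\|\pi)=Z\big(e^{L_j}(H_j+L_j-1)+1\big)\le Ze^t(H_0+t+1).
\]
For $k\ge(1+\delta)K$, we use Theorem~\ref{thm:dhs} and $m_k\ge e^{-\beta_1}Z$ to obtain
\[
H_k\le\frac{\kl(\rho_k\|\pi)}{m_k}\le e^{\beta_1+t}(H_0+t+1)\,\vartheta(\beta_1)^{\delta K/2}.
\]
This tends to zero, since $t=o(K)$ and $\log L=o(K)$.
\end{proof}

We can now state our first main result.

\begin{theorem}\label{thm:cutoff}
Fix $\alpha>0$, a positive probability density $\tpi$ and a probability measure $\rho_0$ with $H_0<\infty$. Let $\pi=e^{-L}\tpi$ with $L>0$. For arbitrary step sizes and every $k$ with $S_k(L+H_0)<L$,
\begin{equation}\label{eq:stall}
D(\nu_k,\rho_0)\le\frac{kH_0}{L-S_k(L+H_0)}.
\end{equation}
If $h_k=h\tau^{k-1}$ with fixed $h>0$ and $\tau\ge1$, then for every $\delta\in(0,1)$,
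\[
\lim_{L\to\infty}\ \sup_{k\le(1-\delta)K(L)}\|\nu_k-\rho_0\|_\tv=0,\qquad
\lim_{L\to\infty}\ \sup_{k\ge(1+\delta)K(L)}\kl(\nu_k\|\tpi)=0.
\]
\end{theorem}

\begin{proof}
For $1\le j\le k$, Lemma~\ref{lem:shape} gives $b_j\ge L_j\ge L-S_k(L+H_0)$. By the triangle inequality and the Cauchy--Schwarz inequality,
\[
D(\nu_k,\nu_0)\le k\sum_{j=1}^kD(\nu_j,\nu_{j-1})\le k\sum_{j=1}^k\frac{H_{j-1}-H_j}{b_j},
\]
and \eqref{eq:stall} follows. The second limit is Lemma~\ref{lem:time}(ii).

For the first limit, let $L\to\infty$ along any sequence, and let $\mu_n$ be the corresponding normalized iterates at any indices $k\le(1-\delta)K(L)$. By Lemma~\ref{lem:time}(i), the right side of \eqref{eq:stall} is eventually at most $2H_0K(L)/(\delta L)$, which tends to zero. Hence $\mu_n$ and $\bar\mu_n=(\mu_n+\rho_0)/2$ converge weakly to $\rho_0$. We have the identity
\[
\kl(\mu_n\|\bar\mu_n)+\kl(\rho_0\|\bar\mu_n)=\kl(\mu_n\|\tpi)+H_0-2\kl(\bar\mu_n\|\tpi).
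\]
Here $\kl(\mu_n\|\tpi)\le H_0$ by \eqref{eq:shape}, and $\liminf_n\kl(\bar\mu_n\|\tpi)\ge H_0$ by lower semicontinuity. So the left side tends to zero. Pinsker's inequality gives $\|\mu_n-\rho_0\|_\tv=2\|\bar\mu_n-\rho_0\|_\tv\to0$.
\end{proof}

\begin{remark}\label{rem:shift}
For these step sizes, there is thus no pair $\rho_0\ne\tpi$ for which $\nu_k\to\tpi$ holds uniformly in $Z$. The stall can be avoided by subtracting $\int(\log\rho_0+V)\dd\rho_0=H_0+L$ from $V$. This number can be estimated from samples of $\rho_0$, and the new normalizing constant is $e^{H_0}\ge1$. The obstruction in the next section is not affected by such a shift.
\end{remark}

\section{Failure of Interpolation}\label{sec:jump}

In this section, $Z$ and the step sizes are arbitrary.

\subsection{A Weighted Estimate}
By \eqref{eq:opt}, mass that arrives at a point with a large density ratio can have traveled far only if it came from a point with a much larger ratio. In an $L^p$ norm with $p>1$, this gain pays for the variation of an exponential weight.

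\begin{lemma}\label{lem:weighted}
Let $p>1$ and $\Lambda>0$. Let $f\colon\R^d\to\R$ be bounded and $\kappa$-Lipschitz, and write $\|\cdot\|$ for the norm of $L^p(e^f\tpi)$. If $\|u_{k-1}\|<\infty$, then $\|u_k\|<\infty$, and for every $a\ge e^{\Lambda-\beta_k}$,
\[
\|(u_k-a)_+\|\le\|(Au_{k-1}-a)_+\|,\qquad
A\coloneqq\Big(1+\frac{\log a}{\beta_k}\Big)^{-2}E,\qquad E\coloneqq\exp\Big(\frac{\kappa^2}{(p-1)\alpha\Lambda}\Big).
\]
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:opt}. Call a Borel function $\psi\ge0$ admissible if it vanishes on $\{u_k\le a\}$ and satisfies $\psi(y)\ge\psi(x)/E$ for $\gamma$-a.e.\ $(x,y)$. For such $\psi$, \eqref{eq:opt} gives
\begin{equation}\label{eq:test}
\int\psi\dd\rho_{k-1}=\int\frac{\psi(y)}{\sigma'(y)}\dd\gamma\ge\frac1E\int\psi(x)\sigma(x)\dd\gamma=\frac1E\int\psi\sigma^2\dd\rho_k\ge\frac1A\int\psi\dd\rho_k.
\end{equation}
If $u_k(x)>a$, then $\beta_k\sigma(x)\ge\Lambda$. For $\gamma$-a.e.\ such pair, \eqref{eq:opt} and \eqref{eq:cost} yield
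\begin{equation}\label{eq:gain}
\log\frac{u_k(y)}{u_k(x)}=\beta_k\big(\sigma(y)-\sigma(x)\big)\ge\beta_k\sigma(x)\big(e^{\ell(x,y)}-1\big)\ge\frac{\alpha\Lambda}4|x-y|^2.
\end{equation}

We first check integrability. Let $g_n=\min\{(u_k-a)_+,n\}$. By \eqref{eq:gain}, $g_n^{p-1}$ is admissible. So \eqref{eq:test} gives $\int g_n^p\dd\tpi\le A\int g_n^{p-1}u_{k-1}\dd\tpi$, and H\"older's inequality gives $\|g_n\|_{L^p(\tpi)}\le A\|u_{k-1}\|_{L^p(\tpi)}$. Letting $n\to\infty$ shows $\|u_k\|<\infty$.

Now let $\psi=e^f(u_k-a)_+^{p-1}$. If $u_k(y)\ge u_k(x)>a$, then $\frac{u_k(y)-a}{u_k(x)-a}\ge\frac{u_k(y)}{u_k(x)}$. Hence \eqref{eq:gain} implies
\[
\frac{\psi(y)}{\psi(x)}\ge\exp\Big(\frac{(p-1)\alpha\Lambda}4|x-y|^2-\kappa|x-y|\Big)\ge\frac1E,
\]
and $\psi$ is admissible. By \eqref{eq:test} and H\"older's inequality,
\begin{align*}
\|(u_k-a)_+\|^p=\int\psi\,(u_k-a)\dd\tpi&\le\int\psi\,(Au_{k-1}-a)\dd\tpi\\
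&\le\|(u_k-a)_+\|^{p-1}\,\|(Au_{k-1}-a)_+\|.\qedhere
\end{align*}
\end{proof}

\subsection{Mass of Intermediate Sets}
We assume that, for some $q\in(1,2]$ and $M\ge1$,
\begin{equation}\label{eq:renyi}
\frac1{q-1}\log\int v_0^q\dd\tpi\le M.
\end{equation}
By Jensen's inequality, $H_0\le M$. We consider nonempty Borel sets $B$ that are far from the start in the sense that, for some $\eta\in(0,1]$,
\begin{equation}\label{eq:far}
\rho_0\big(\{x:\dist(x,B)\le\eta\sqrt M\}\big)\le e^{-\eta M}.
\end{equation}
This condition is preserved when $\eta$ is decreased. We put
\[
\Gamma\coloneqq2\log\frac6\eta+\frac{24}{\alpha(q-1)\eta^2}.
\]

\begin{theorem}\label{thm:gap}
Assume \eqref{eq:renyi} and \eqref{eq:far}, and let $Z$ and the step sizes be arbitrary. Let $k\ge0$, and let $s\in[0,M]$ satisfy $s\le s_j$ for $1\le j\le k$; the choice $s=0$ is always allowed. Then
\begin{align}
\nu_k(B)&\le e^{\Gamma k}\big(e^{\eta M/3-s}\,\tpi(B)+2e^{-2\eta M/3}\big),\label{eq:gapnu}\\
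\rho_k(B)&\le e^{\Gamma k}\big(e^{\eta M/3}\,\pi(B)+2e^{-2\eta M/3}\big).\label{eq:gaprho}
\end{align}
In particular, if $\tpi(B)\le e^{-\eta M}$, then $\nu_k(B)\le3e^{-\eta M/2}$ for all $k\le\eta M/(6\Gamma)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:weighted} with
\[
p=1+\frac{\eta(q-1)}8,\qquad\Lambda=\frac{\eta M}3,\qquad f=-\sqrt M\,\min\big\{\dist(\cdot,B),\eta\sqrt M\big\}.
\]
Then $\kappa=\sqrt M$ and $(6/\eta)^2E=e^\Gamma$. We first estimate $\|v_0\|$. Since $v_0^p=v_0^{1-\eta/8}(v_0^q)^{\eta/8}$, H\"older's inequality and \eqref{eq:renyi} give $\int_Uv_0^p\dd\tpi\le\rho_0(U)^{7/8}e^{\eta M/8}$ for every Borel set $U$. On the neighborhood in \eqref{eq:far} we have $f\le0$, and outside of it $f=-\eta M$. Hence $\|v_0\|^p\le2e^{-3\eta M/4}$. As $p\le9/8$,
\begin{equation}\label{eq:initial}
\|v_0\|\le2e^{-2\eta M/3}.
\end{equation}

Next, let $1\le j\le k$ and $a'\ge e^{\Lambda-s}$. The level $a=a'e^{L_j}$ satisfies $a\ge e^{\Lambda-\beta_j}$, because $s\le s_j$. Dividing the estimate of Lemma~\ref{lem:weighted} by $e^{L_j}$ gives
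\[
\|(v_j-a')_+\|\le\|(A'v_{j-1}-a')_+\|,\qquad A'=A\,\frac{m_{j-1}}{m_j}=\Big(\frac{b_j}{s_j+\log a'}\Big)^2E.
\]
By \eqref{eq:shape}, and since $s_j\ge s$ and $\Lambda\le s+M$,
\[
\frac{b_j}{s_j+\log a'}\le\frac{(s_j-s)+s+M}{(s_j-s)+\Lambda}\le\frac{s+M}\Lambda\le\frac6\eta.
\]
Thus $A'\le e^\Gamma$, a bound that involves neither $h_j$ nor $Z$. With $a_j=e^{\Gamma j+\Lambda-s}$, we get $\|(v_j-a_j)_+\|\le e^\Gamma\|(v_{j-1}-a_{j-1})_+\|$, and so $\|(v_k-a_k)_+\|\le e^{\Gamma k}\|v_0\|$. Since $f=0$ on $B$,
\[
\nu_k(B)\le a_k\tpi(B)+\int_B(v_k-a_k)_+\dd\tpi\le a_k\tpi(B)+e^{\Gamma k}\|v_0\|.
\]
Together with \eqref{eq:initial}, this is \eqref{eq:gapnu}.

For \eqref{eq:gaprho}, apply Lemma~\ref{lem:weighted} directly at the levels $a=e^{\Gamma j+\Lambda}\ge1$, where $A\le E\le e^\Gamma$. The same iteration gives $\|(u_k-e^{\Gamma k+\Lambda})_+\|\le e^{\Gamma k}\|u_0\|=e^{\Gamma k}\|v_0\|/Z$. We conclude with $\rho_k(B)=Z\int_Bu_k\dd\tpi$. The last claim is \eqref{eq:gapnu} with $s=0$.
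\end{proof}

\begin{remark}
The proof of \eqref{eq:gapnu} with $s=0$ treats one step at a time, and it links the steps only through $v_j$ and $H_j\le H_0$. So this bound remains true if the additive constant in $V$ is chosen anew before every step.
\end{remark}

\section{Particles and Metropolis--Hastings Steps}\label{sec:particles}

We now show that a set of small mass acts as a barrier for particles, even though resampling may duplicate rare ones.

\subsection{The Particle Algorithm}
We consider the algorithm of \cite[Secs.~4 and 5]{DHS} without training and integration errors. It starts from an ensemble of $N$ independent samples of $\rho_0$. In step $j$, take $\gamma,\sigma,\sigma'$ from Lemma~\ref{lem:opt} for the pair $(\rho_j,\rho_{j-1})$, and do the following.
\begin{enumerate}
\item Move each particle $y$ to a point $x$ drawn from the disintegration $\gamma(\mathrm dx\,|\,y)$, and give it the weight $w=\sigma'(y)/\sigma(x)$.
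\item Form a new ensemble by drawing $N$ times from the moved particles, with probabilities proportional to their weights.
\item Update each particle $n\ge0$ times with a Markov kernel $P_j$ that leaves $\nu_j$ invariant, for instance an MH kernel. Each round of updates yields a new ensemble.
\end{enumerate}
The initial ensemble has index $0$, and the $n+1$ ensembles of step $j$ have index $j$. We set $\hat m_0=1$ and let $\hat m_j$ be $\hat m_{j-1}$ times the mean weight in step $j$.

\begin{remark}
This includes every reweighted flow that attains the minimum in \eqref{eq:jko}. Such a flow gives an injective map $\phi$ and a weight $w>0$ with $\rho_j=\phi_\#(w\rho_{j-1})$. Put $\chi(y)=e^{-\ell(\phi(y),y)/2}$ and $\gamma=(\phi,\mathrm{id})_\#(\sqrt w\,\chi\rho_{j-1})$. The marginals of $\gamma$ have the densities $\sigma\circ\phi=\chi/\sqrt w$ and $\sigma'=\sqrt w\,\chi$, so its value in \eqref{eq:let} is $\int(1+w-2\sqrt w\,\chi)\dd\rho_{j-1}$. The integrand is the truncated squared cone distance of \cite[Sec.~7]{LMS}, which is at most $\alpha/4$ times the action along the trajectory. Hence $\gamma$ is optimal, and $w=\sigma'/(\sigma\circ\phi)$.
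\end{remark}

The first part of the next lemma is the usual unbiasedness argument for sequential Monte Carlo \cite{DM}.

\begin{lemma}\label{lem:smc}
Every ensemble $X^1,\dots,X^N$ with index $j$ satisfies
\begin{equation}\label{eq:smc}
\mathbb E\Big[\hat m_j\sum_{i=1}^N\psi(X^i)\Big]\le N\int\psi\dd\rho_j\qquad\text{for all Borel }\psi\ge0.
\end{equation}
Almost surely, a particle that starts step $j$ at $y$ receives a weight $w\ge(1+\log u_j(y)/\beta_j)^{-2}$.
\end{lemma}

\begin{proof}
We use induction over the ensembles; for the initial one, \eqref{eq:smc} is an equality. Suppose that \eqref{eq:smc} holds at the start of step $j$ and that $\hat m_{j-1}>0$. Then the particles almost surely avoid any given $\rho_{j-1}$-null set. Since $\gamma_2$ and $\rho_{j-1}$ have the same null sets, \eqref{eq:opt} holds for every move. Thus $w$ is finite and $w\ge1/(\sigma(y)\sigma(x))\ge\sigma(y)^{-2}>0$, so $\hat m_j>0$.

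Let $Q\psi(y)=\int w\,\psi(x)\,\gamma(\mathrm dx\,|\,y)$. Given the past, the expectation of $\hat m_j\sum_i\psi(X^i)$ after resampling is $\hat m_{j-1}\sum_iQ\psi(y^i)$, where $y^i$ are the old particles. Moreover,
\[
\int Q\psi\dd\rho_{j-1}=\int\frac{\psi(x)}{\sigma(x)}\dd\gamma=\int_{\{\sigma>0\}}\psi\dd\rho_j\le\int\psi\dd\rho_j.
\]
So \eqref{eq:smc} holds after resampling. It is preserved by $P_j$, because $\int P_j\psi\dd\rho_j=\int\psi\dd\rho_j$.
\end{proof}

\subsection{Lower Bound for Local Moves}

\begin{theorem}\label{thm:particles}
Assume \eqref{eq:renyi}. Let $\R^d=B_0\cup B\cup B_1$ be a Borel partition such that $B$ satisfies \eqref{eq:far}, $\dist(B_0,B_1)\ge4/\sqrt\alpha$, and
\[
\pi(B)\le e^{-\eta M},\qquad\rho_0(B_1)\le e^{-\eta M},\qquad\sup_j\sup_{x\in B_0}P_j(x,B_1)\le e^{-\eta M}.
\]
Put $T=L_++5M/(q-1)$, and let $k$ satisfy $k\le\eta M/(6\Gamma)$ and $S_k(T)\le\eta M/4$. Then all ensembles with index at most $k$ are contained in $B_0$ with probability at least
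\[
1-7N\big(1+k(n+1)\big)e^{-\eta M/4}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:gaprho}, we have $\rho_j(B)\le3e^{-\eta M/2}$ for $j\le k$. To use \eqref{eq:smc}, we need a lower bound on $\hat m_j$. By Lemma~\ref{lem:smc}, weights below $(1+T/\beta_j)^{-2}$ can only come from the sets $F_j=\{u_j>e^T\}$, so we estimate their mass.

Let $g_j=Z(u_j-2)_+$. Lemma~\ref{lem:weighted} with $f=0$, $p=q$, $a=2$ and $\Lambda=\log2$ has $A\le1$. It gives $\|g_j\|_{L^q(\tpi)}\le\|v_0\|_{L^q(\tpi)}\le e^M$ for all $j$. On $F_{j+1}$ we have $g_{j+1}\ge Ze^T/2$. Hence $\pi(F_{j+1})\le2e^{M-T}$ and $\tpi(F_{j+1})\le2e^{M+L-T}$. Since $T-M-L_+\ge2qM/(q-1)\ge4M$, H\"older's inequality yields
\[
\rho_j(F_{j+1})\le2\pi(F_{j+1})+e^M\tpi(F_{j+1})^{1-1/q}\le4e^{-4M}+2e^{-M}\le3e^{-\eta M/2}.
\]

Call an ensemble with index $j\le k$ good if it is contained in $B_0\setminus F_{j+1}$. Fix an ensemble with index $j$, and let $G$ be the event that all earlier ensembles are good. On $G$, Lemma~\ref{lem:smc} gives $\hat m_j\ge e^{-S_k(T)}\ge e^{-\eta M/4}$. By \eqref{eq:smc} and Markov's inequality,
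\[
\mathbb P\big(G,\text{ and the ensemble meets }B\cup F_{j+1}\big)\le e^{\eta M/4}N\rho_j(B\cup F_{j+1})\le6Ne^{-\eta M/4}.
\]
The probability that $G$ holds and the ensemble meets $B_1$ is at most $Ne^{-\eta M}$. For the initial ensemble and after an update with $P_j$, this follows from the assumptions. After resampling the probability is zero, because $\gamma(B_1\times B_0)=0$ by \eqref{eq:cost}. Summing over the $1+k(n+1)$ ensembles proves the claim.
\end{proof}

\section{Gaussian Targets}\label{sec:gauss}

We fix $\alpha>0$ and $0<r_*<r_0$, and consider
\[
\tpi=\mathcal N(0,r_*^2I_d),\qquad\rho_0=\mathcal N(0,r_0^2I_d).
\]
These measures concentrate near the spheres of radii $r_*\sqrt d$ and $r_0\sqrt d$. For $r_*<r_1<r_2<r_0$, we split $\R^d$ into
\[
B_1=\{|x|<r_1\sqrt d\},\qquad B=\{r_1\sqrt d\le|x|\le r_2\sqrt d\},\qquad B_0=\{|x|>r_2\sqrt d\}.
\]
Let $J(t)=(t^2-1)/2-\log t$. Then $H_0=dJ(r_0/r_*)$. For $r_*<r<r_0$, Chernoff's bound gives
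\begin{equation}\label{eq:chernoff}
\tpi(|x|\ge r\sqrt d)\le e^{-dJ(r/r_*)},\qquad\rho_0(|x|\le r\sqrt d)\le e^{-dJ(r/r_0)}.
\end{equation}
Normalizing constants of the form $Z=e^{-\lambda d}$ arise naturally. For instance, the potential $V=|x|^2/(2r_*^2)$ with $r_*=0.1$, the mode width of the high-dimensional examples in \cite{DHS}, has $\lambda\approx1.38$.

\begin{theorem}\label{thm:gauss}
In this setting, the following holds for all sufficiently large $d$, with constants $c,C>0$ that do not depend on $d$.
\begin{enumerate}[label=(\roman*)]
\item \emph{No interpolation.} For all $r_1,r_2$ as above there is $c$ such that $\nu_k(B)\le3e^{-cd}$ for all $k\le cd$, all $Z$ and all step sizes.
\item \emph{Optimality of the order $d$.} Let $Z=1$. There are $r_1,r_2,c,C$, a constant step size of order $1/d$ and an index $k\le Cd$ such that $\nu_k(B)\ge c$.
\item \emph{Mixing time of the exact scheme.} Fix a constant step size $h$. If $Z=1$, then $\|\nu_1-\tpi\|_\tv\to0$ as $d\to\infty$. If $Z=e^{-\lambda d}$ with fixed $\lambda>0$, then for every $\delta\in(0,1)$,
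\[
\|\nu_k-\tpi\|_\tv\to
\begin{cases}1&\text{uniformly for }k\le(1-\delta)\lambda d/(2\log d),\\
0&\text{uniformly for }k\ge(1+\delta)\lambda d/(2\log d).\end{cases}
\]
\item \emph{Particles.} Let $Z=e^{-\lambda d}$ with fixed $\lambda>-J(r_0/r_*)$, which includes $Z=1$. Let $P_j$ be MH kernels for $\nu_j$ with proposals $\mathcal N(x,\varepsilon_j^2I_d)$, where the $\varepsilon_j$ are bounded by a fixed $\varepsilon$. Suppose that the step sizes are bounded by a fixed power of $d$. Then there is $c$ such that, for all $N,n\le e^{cd}$, with probability at least $1-e^{-cd}$ all ensembles with index at most $cd/\log d$ lie in a fixed set of $\tpi$-measure at most $e^{-cd}$. For $h_j=h\tau^{j-1}$ with fixed $h>0$ and $\tau>1$, the same holds up to index $c\sqrt d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $q\in(1,2]$ with $q/r_0^2>(q-1)/r_*^2$. The integral in \eqref{eq:renyi} is then finite and factorizes over the coordinates, so we may take $M$ proportional to $d$. By \eqref{eq:chernoff}, both $B$ and $B_1$ satisfy \eqref{eq:far} for all sufficiently small $\eta$, independently of $d$.

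(i) For small $\eta$, we also have $\tpi(B)\le e^{-\eta M}$. The claim follows from Theorem~\ref{thm:gap}.

(ii) Fix $r_1\in(r_*,r_0)$ and an $\eta$ for which $B_1$ satisfies \eqref{eq:far}. Let $h=1/(\alpha M)$, so that $\beta_j=2M$, and let $k=\lfloor\eta M/(6\Gamma)\rfloor$. Lemma~\ref{lem:shape} gives $-M\le L_j\le0$, hence $s_j\ge M$ and $b_j\le3M$. By \eqref{eq:gapnu} with $s=M$, we get $\nu_k(B_1)\le3e^{-\eta M/2}$.

It remains to show that some mass has left $B_0$. Let $\mu_t$ be the $W_2$ geodesic from $\nu_{j-1}$ to $\tpi$. Displacement convexity \cite{McC} gives $\kl(\mu_t\|\tpi)\le(1-t)H_{j-1}$. Talagrand's inequality $W_2^2(\cdot,\tpi)\le2r_*^2\kl(\cdot\|\tpi)$ \cite{Tal} gives $D(\mu_t,\nu_{j-1})\le\frac12\alpha r_*^2t^2H_{j-1}$. We use $\mu_t$ with $t=1/(3\alpha r_*^2M)$ as a competitor in Lemma~\ref{lem:shape} and obtain
\[
H_j\le\Big(1-t+\frac32\alpha r_*^2Mt^2\Big)H_{j-1}=\Big(1-\frac t2\Big)H_{j-1}.
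\]
Since $tk$ is bounded away from zero, $H_k\le\theta H_0$ with some $\theta<1$ that depends neither on $d$ nor on $r_2$. Now choose $r_2\in(r_1,r_0)$ with $J(r_2/r_*)>\theta J(r_0/r_*)$. By \eqref{eq:entropy} and \eqref{eq:chernoff},
\[
\limsup_{d\to\infty}\nu_k(B_0)\le\frac{\theta J(r_0/r_*)}{J(r_2/r_*)}<1.
\]
So $\nu_k(B)=1-\nu_k(B_0)-\nu_k(B_1)$ is bounded away from zero.

(iii) Fix any $r_1,r_2$ as above and write $\beta=2/(\alpha h)$. Let $Z=1$, so that $e^{-\beta}\le m_1\le1$. The competitor $\pi$ in \eqref{eq:jko} gives $\kl(\rho_1\|\pi)\le2\beta$. Hence $H_1\le2\beta e^\beta$, and \eqref{eq:entropy} gives $\rho_1(B_1^c)=O(1/d)$. Let $\gamma$ be optimal for $D(\rho_1,\rho_0)$. Since $\sigma(x)\sigma'(y)\le1$ $\gamma$-a.e., the Cauchy--Schwarz inequality yields
\[
\gamma(U\times U')^2\le\int_{U\times\R^d}\frac{\dd\gamma}{\sigma(x)}\int_{\R^d\times U'}\frac{\dd\gamma}{\sigma'(y)}\le\rho_1(U)\rho_0(U')
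\]
for Borel sets $U,U'$. For large $d$, we have $\gamma(B_1\times B_0)=0$ by \eqref{eq:cost}. Therefore $|\gamma|\le\rho_1(B_1^c)^{1/2}+\rho_0(B_0^c)^{1/2}\to0$. The convex function $u\mapsto u(1+\log u/\beta)$ lies above its tangent at $e^{-\beta}$, and $u_1\ge e^{-\beta}$. Thus
\[
|\gamma|=\int u_1\Big(1+\frac{\log u_1}\beta\Big)\dd\pi\ge\frac1\beta\int|u_1-e^{-\beta}|\dd\pi.
\]
It follows that $m_1\to e^{-\beta}$ and $\|\nu_1-\tpi\|_\tv\to0$.

Now let $L=\lambda d$ with $\lambda>0$. Then $H_0=O(L)$ and $K(L)=(1+o(1))\lambda d/(2\log d)$, so we may apply Lemma~\ref{lem:time} with $\delta/2$ in place of $\delta$. Part (ii) of that lemma and Pinsker's inequality give the limit $0$. For $k\le(1-\delta)\lambda d/(2\log d)$, part (i) allows the choice $s=\min\{M,\delta L/4\}$ in Theorem~\ref{thm:gap}. Decrease $\eta$ so that $\eta M\le s$. Then \eqref{eq:gapnu} gives $\nu_k(B_1)\le3e^{\Gamma k-2\eta M/3}\to0$, because $k=o(d)$. Since $\tpi(B_1)\to1$, the distance tends to $1$.

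(iv) Choose $r_1\in(r_*,r_0)$ with $\lambda+J(r_1/r_*)>0$, and any $r_2\in(r_1,r_0)$. By \eqref{eq:chernoff}, the numbers $\pi(B)$, $\rho_0(B_1)$ and $\tpi(B_0)$ are exponentially small in $d$. A proposal from $x\in B_0$ can land in $B_1$ only if its increment in the direction $-x/|x|$ exceeds $(r_2-r_1)\sqrt d$. Hence
\[
P_j(x,B_1)\le\exp\Big(-\frac{(r_2-r_1)^2d}{2\varepsilon^2}\Big).
\]
So Theorem~\ref{thm:particles} applies for small $\eta$, with $T=O(d)$. We have $S_k(T)=O(k\log d)$ for polynomially bounded step sizes, and $S_k(T)=k^2\log\tau+O(k\log d)$ for geometric ones. For small $c$, the conditions on $k$ hold in the stated ranges, and $7N(1+k(n+1))e^{-\eta M/4}\le e^{-cd}$.
\end{proof}

\begin{remark}[Scope]
The constant $\Gamma$ grows like $1/\alpha$, so our high-dimensional bounds give no obstruction when $\alpha$ is of order $1/d$. The particle bound does not cover proposals that can cross the shell in one move, nor normalizations with $Z\ge e^{H_0}$ such as the one in Remark~\ref{rem:shift}. We do not claim that the order $d/\log d$ is attained by the particles. Finally, a trained network may differ from the exact step, and our theorems do not describe such runs.
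\end{remark}

\appendix
\section{Auxiliary Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Write $\beta=\beta_k$. By \eqref{eq:let} and \eqref{eq:jko}, the pair $(\rho_k,\gamma)$ minimizes
\[
(\rho,\gamma)\mapsto\beta\Big(\kl(\gamma_1\|\rho)+\kl(\gamma_2\|\rho_{k-1})+\int\ell\dd\gamma\Big)+\kl(\rho\|\pi).
\]
All terms are finite at the minimum. In particular, $\rho_k$, $\gamma_1$ and $\gamma_2$ are absolutely continuous. We use three variations.

\emph{Variation of $\rho$.} Write $\gamma_1=g\pi$ and $\rho=u\pi$. The terms that depend on $\rho$ are the $\pi$-integral of
\[
\beta\Big(g\log\frac gu-g+u\Big)+u\log u-u+1.
\]
For each $g\ge0$, this is strictly convex in $u$. Its minimizer is the unique $u>0$ with $g=u(1+\log u/\beta)$. This minimizer is at most $\max\{1,g\}$, so it defines a $\pi$-integrable function, which must equal $u_k$ a.e. Hence $\gamma_1=\sigma\rho_k$ and $\sigma\ge0$.

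\emph{Reweighting of $\gamma$.} Replace $\gamma$ by $(1+t\psi)\gamma$, where $|\psi|\le1$ and $|t|<1/2$. The densities $\sigma,\sigma'$ are then multiplied by $1+t\psi_1$ and $1+t\psi_2$, where $\psi_1,\psi_2$ are the conditional means of $\psi$ under $\gamma$. Since $\sigma\log\sigma\in L^1(\rho_k)$ and $\sigma'\log\sigma'\in L^1(\rho_{k-1})$, we may differentiate at $t=0$ by dominated convergence. We obtain
\[
\int\psi(x,y)\big(\log\sigma(x)+\log\sigma'(y)+\ell(x,y)\big)\dd\gamma=0.
\]
As $\psi$ is arbitrary, this gives the first relation in \eqref{eq:opt}. Inserting it into \eqref{eq:let} gives $D(\rho_k,\rho_{k-1})=m_k+m_{k-1}-2|\gamma|$.

\emph{Adding mass on the diagonal.} Suppose that $\sigma\sigma'<1$ on a set of positive $\rho_{k-1}$-measure. Then there are $R>1$ and a set $U$ of positive finite Lebesgue measure on which
\[
\rho_k,\rho_{k-1}\ge\frac1R,\qquad\sigma,\sigma'\le R,\qquad\sigma\sigma'\le1-\frac1R.
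\]
Add $t\,(\mathrm{id},\mathrm{id})_\#(\mathbf 1_U\dd x)$ to $\gamma$, with $t>0$. The cost $\ell$ vanishes on the diagonal. By the convexity of $r\mapsto r\log r-r+1$, the objective in \eqref{eq:let} changes by at most
\[
t\int_U\log\big((\sigma+Rt)(\sigma'+Rt)\big)\dd x.
\]
This is negative for small $t$, which contradicts optimality. So $\sigma\sigma'\ge1$ holds $\rho_{k-1}$-a.e., and hence $\gamma_2$-a.e. This gives $\sigma'>0$ and the second relation in \eqref{eq:opt}.
\end{proof}

\end{document}
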